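# Leader-Follower Formation Tracking of Underactuated Surface Vessels with Bounds Independent of the Fleet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This Technical Note deals with formation tracking for arbitrarily many identical underactuated surface vessels, with known diagonal inertia and linear damping, that follow a feasible reference with bounded force over a fixed directed tree. We give static control laws under which all velocities and forces stay bounded, and each leader-follower error stays below a fixed multiple of its own initial value. The error decays exponentially after a waiting time proportional to the sum of the initial errors between that vessel and the root. The constants depend on a bound on the initial heading and velocity deviations, but not on the initial positions, the tree, or the number of vessels. Uniform global asymptotic stability follows. We prove that such a guarantee is attainable if and only if the reference surge velocity and yaw rate are jointly persistently exciting. The design uses a fast yaw loop and a low gain, scheduled by one scalar that each vessel passes to its followers. If the yaw rate alone is persistently exciting, a saturated law needs neither this scalar nor a low gain. In the worst case, no controller with bounded forces improves the order of the waiting time. Measurements and communication are assumed exact and instantaneous.

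## I. Introduction

A vessel driven by a surge force and a yaw torque has no direct means of correcting a lateral offset. It must exploit the motion of the vehicle that it follows. In a fleet, that vehicle is itself correcting an error, so the corrections add up from one vessel to the next. A controller may therefore stabilize every finite fleet and still demand forces that grow without bound as vessels are added.

For a single vessel, global tracking under a persistently exciting yaw rate was established in [1], [2]. The conditions on the reference were relaxed in [3]–[5]. In particular, the design of [5] covers straight courses, using a second derivative of the reference surge velocity. Bounded feedback is studied in [6]. Recently, Pettersen and Krstić [7] showed that a certain velocity-dependent point of the vessel moves exactly as a unicycle. They used it in [8] to obtain global κ-exponential docking behind one leader whose speed is bounded away from zero.

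Formations of vessels are considered, e.g., in [9]–[11]. The work closest to ours is that of Wang and Loría [11], which builds on the cascades approach of [12]. Their main result [11, Prop. 4] is uniform global asymptotic stability (UGAS) over a directed spanning tree. It requires a small kinematic gain, a large velocity gain, and a reference yaw rate $\omega_0$ that is persistently exciting, with parameters $(\mu,T)$, and satisfies
$$\max\{|\omega_0|_\infty,|\dot\omega_0|_\infty\}^3\le \frac{d_{22}}{m_{11}}\,\frac{\mu^2}{4\mu T+T^2}.$$
The proof is an induction over the vessels and gives no bound that is uniform in their number.

Such bounds are the subject of string and mesh stability [13]–[15]. Recent results treat unicycle platoons [16], linearized lateral car dynamics [17], and longitudinal platoons with input constraints [18]. We know of no such result for the full pose of underactuated vessels.

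In this Technical Note we keep the model, topology, and objective of [11], and we change the controller. We replace UGAS by a stronger property, which we call *scalability*: given a bound on the initial heading and velocity deviations, the overshoot, decay rate, velocities, and forces admit bounds independent of the fleet size and of the initial positions. Our results are the following.

- If the reference yaw rate is persistently exciting, a saturated law that uses the same signals as [11] is scalable. The inequality above and the small-gain restriction are not needed (Proposition 4).
- If surge velocity and yaw rate are only jointly persistently exciting, which includes straight courses, scalability is achieved with suitable gains and one additional scalar per link (Proposition 5). This excitation condition is necessary (Proposition 6).
- A dynamic version tolerates small force disturbances on all vessels at once, with a threshold and a gain independent of the fleet size (Proposition 7).
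- The waiting time in our estimate has the best possible worst-case order (Proposition 8).

Several tools are borrowed. The reduction to a unicycle is that of [7]; equivalent body-frame variables, and the cascade to the remaining states, appear in [5]. The feedback terms have the form of the unicycle laws in [19], [20]. We also use a strictification as in [21], [11], state-dependent low gain as in [22], and the tracking of a nominal model as in [23]. Our contribution is the way in which a fixed control authority is shared along the tree, together with an analysis whose constants do not accumulate.

Section II contains the problem and the main results. Section III examines a worst-case example, and Section IV concludes. A lemma on excitation is proved in the Appendix.

## II. Problem Formulation and Main Results

We state the problem, study one leader-follower pair, and then turn to the fleet. Let $h(\theta):=[\cos\theta\ \ \sin\theta]^\top$ and $h^\perp(\theta):=[-\sin\theta\ \ \cos\theta]^\top$. Each vessel obeys the model of [11],
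$$\dot p=v_xh(\theta)+v_yh^\perp(\theta),\qquad \dot\theta=\omega, \tag{1a}$$
$$m_{11}\dot v_x=m_{22}v_y\omega-d_{11}v_x+\tau_x, \tag{1b}$$
$$m_{22}\dot v_y=-m_{11}v_x\omega-d_{22}v_y, \tag{1c}$$
$$m_{33}\dot\omega=(m_{11}-m_{22})v_xv_y-d_{33}\omega+\tau_\omega . \tag{1d}$$
Here $p\in\mathbb R^2$ is the position, $\theta\in\mathbb R$ the heading, $v=(v_x,v_y,\omega)$ the velocity, and $\tau=(\tau_x,\tau_\omega)$ the input. The hull parameters $m_{jj},d_{jj}$ are positive, known, and common to all vessels.

The reference is a solution of (1), labeled $0$, with a measurable input and
$$|v_0(t)|+|\tau_0(t)|\le B\qquad\forall\,t\ge0. \tag{2}$$
Because of the damping, any bounded $\tau_0$ gives a bounded $v_0$.

The vessels $1,\dots,n$ form a directed tree rooted at $0$. The leader of vessel $i$ is $\ell=\ell(i)$. The set $\mathcal P_i$ consists of the vessels on the path from the root to $i$, including $i$ and excluding $0$. Given constant offsets $o_i\in\mathbb R^2$, the formation errors are
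$$\xi_i:=(p_i-p_\ell-o_i,\ \theta_i-\theta_\ell,\ v_i-v_\ell). \tag{3}$$
Expressing the position error in the body frame, as in [11], leaves the Euclidean norm $|\xi_i|$ unchanged. For an initial time $t_\circ\ge0$, let
$$r_i:=|\theta_i(t_\circ)-\theta_0(t_\circ)|+|v_i(t_\circ)-v_0(t_\circ)|,\qquad S_i:=\sum_{j\in\mathcal P_i}|\xi_j(t_\circ)|,$$
and write $[x]_+:=\max\{x,0\}$.

**Definition (Scalability).** A control law, common to all vessels, is *scalable* if there is $\lambda>0$ and, for each $r>0$, there is $c>0$ such that the following holds. For every $n$, every tree, all offsets, every $t_\circ\ge0$, and all initial states with $\max_i r_i\le r$, the solutions exist on $[t_\circ,\infty)$ and, for all $i$,
$$|\xi_i(t)|\le c\,|\xi_i(t_\circ)|\,\exp\big(-\lambda\,[\,t-t_\circ-cS_i\,]_+\big), \tag{4a}$$
$$|v_i(t)|+|\tau_i(t)|\le c. \tag{4b}$$

*Remark 1.* For fixed $n$, let $\xi:=(\xi_1,\dots,\xi_n)$. Then $r_i\le\sqrt2S_i\le\sqrt{2n}\,|\xi(t_\circ)|$. Hence (4a) gives $|\xi(t)|\le\varrho(|\xi(t_\circ)|)e^{-\lambda(t-t_\circ)}$ for some $\varrho\in\mathcal K_\infty$. Thus scalability implies UGAS, and even global κ-exponential stability with a rate independent of $n$. The initial positions are unrestricted. Since all initial headings may be represented in $(-\pi,\pi]$, the number $r$ amounts to a bound on the initial velocities.

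We consider two excitation conditions, each for some $\mu,T>0$ and all $t\ge0$:
$$\int_t^{t+T}\omega_0^2\ \ge\ \mu, \tag{5}$$
$$\int_t^{t+T}\big(v_{x0}^2+\omega_0^2\big)\ \ge\ \mu. \tag{6}$$
Condition (5) is assumed in [11], and it implies (6).

### A. Trajectory Tracking Control of One Pair

*1) Unicycle coordinates.* Following [7], define the zero-sideslip point $z$ by
$$z:=p+\zeta,\qquad \zeta:=\big(m_{11}v_xh+m_{22}v_yh^\perp\big)/d_{22}, \tag{7}$$
and introduce new inputs $(u,\alpha)$ through
$$\tau_x=d_{22}u+(d_{11}-d_{22})v_x,\qquad \tau_\omega=m_{33}\alpha+(m_{22}-m_{11})v_xv_y+d_{33}\omega . \tag{8}$$
By (1b) and (1c), $d_{22}\dot\zeta=(\tau_x-d_{11}v_x)h-d_{22}v_yh^\perp$. Therefore
$$\dot z=u\,h(\theta),\qquad \ddot\theta=\alpha. \tag{9}$$
Moreover, (1a) reads $\dot p=A(\theta)\zeta$, where
$$A(\theta):=\frac{d_{22}}{m_{11}}hh^\top+\frac{d_{22}}{m_{22}}h^\perp h^{\perp\top}\ \ge\ a_0I,\qquad a_0:=\frac{d_{22}}{\max\{m_{11},m_{22}\}}.$$
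It follows that
$$\dot\zeta=-A(\theta)\zeta+\dot z . \tag{10}$$

By (2), the reference inputs $u_0$ and $\alpha_0$ are bounded. We fix a bound $\bar u>0$ on $|u_0|$. The *data* are the hull parameters and $B,\bar u,\mu,T$.

The letter $K$ denotes positive constants that depend only on the data and on the gains $k_\omega,k_x,u_M$ introduced below. The letter $c$ denotes constants that may also depend on $r$ and on the gain $\varepsilon$. Both may change from line to line. Neither depends on $n$, the tree, the offsets, $t_\circ$, or the initial positions. Differential relations hold almost everywhere.

For the pair $(i,\ell)$, write $h_i:=h(\theta_i)$ and
$$\Delta_i:=z_i-z_\ell-o_i,\qquad \phi_i:=\theta_i-\theta_\ell,\qquad s_i:=\phi_i+\omega_i-\omega_\ell .$$
Let $Y_i:=(\phi_i,s_i)$ and $X_i:=(\Delta_i,Y_i)$, with norms $\|Y\|:=|\phi|+|s|$ and $\|X\|:=|\Delta|+\|Y\|$. We drop the index of these errors when only one pair is involved. By (9),
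$$\dot\Delta=(u_i-u_\ell)h_i+u_\ell(h_i-h_\ell),\qquad |h_i-h_\ell|\le|\phi| . \tag{11}$$

**Proposition 1 (Hull motion).** *Let two vessels $i,\ell$ satisfy (1a), with locally absolutely continuous velocities and $|v_\ell|\le\bar v$. Let $\tilde v:=v_i-v_\ell$. There is $c_0$, depending only on the hull and $\bar v$, such that*
$$\|X\|\le c_0|\xi|,\qquad |\xi|\le c_0\big(\|X\|+|\tilde v|\big), \tag{12a}$$
$$|\tilde v(t)|\le c_0\Big[\big(|\tilde v(t_\circ)|+|\phi(t_\circ)|\big)e^{-a_0(t-t_\circ)}+\|Y(t)\|+\int_{t_\circ}^te^{-a_0(t-t')}\big(|\phi|+|\dot\Delta|\big)\,dt'\Big]. \tag{12b}$$

*Proof.* Let $\tilde\zeta:=\zeta_i-\zeta_\ell$. Since $h$ and $h^\perp$ are orthonormal and 1-Lipschitz, (7) gives
$$|\tilde\zeta|\le c_1(|\tilde v|+|\phi|),\qquad |\tilde v|\le c_1(|\tilde\zeta|+\|Y\|),$$
with $c_1$ depending on the hull and $\bar v$. Together with $\Delta=p_i-p_\ell-o_i+\tilde\zeta$, this proves (12a). Equation (10) uses only (1a) and (7), and it yields
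$$\dot{\tilde\zeta}=-A(\theta_i)\tilde\zeta-[A(\theta_i)-A(\theta_\ell)]\zeta_\ell+\dot\Delta .$$
After enlarging $c_1$, we get $\frac{d}{dt}|\tilde\zeta|\le-a_0|\tilde\zeta|+c_1|\phi|+|\dot\Delta|$. Integration gives (12b). ∎

*2) Heading control.* All our controllers use the yaw law
$$\alpha_i=\alpha_\ell-(\omega_i-\omega_\ell)-k_\omega(s_i-\rho_i),\qquad k_\omega\ge2, \tag{13}$$
where $\rho_i$ is a commanded heading offset, to be chosen. Then
$$\dot\phi=-\phi+s,\qquad \dot s=-k_\omega(s-\rho), \tag{14}$$
and, because $k_\omega-1\ge1$,
$$\tfrac{d}{dt}\|Y\|\le-\|Y\|+k_\omega|\rho| . \tag{15}$$

*3) Position control with a variable gain.* Given a gain $\kappa_i(t)>0$, let
$$g_i:=\kappa_i\Delta_i,\qquad u_i=u_\ell-h_i^\top g_i,\qquad \rho_i=-u_\ell\,h_i^{\perp\top}g_i . \tag{16}$$
We compare the coefficients of the closed loop with those generated by the reference. With $f:=u_0h_0^\perp$, equations (11) and (14) become
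$$\dot\Delta=-h_0h_0^\top g+f\phi+\Phi_1,\qquad \dot\phi=-\phi+s,\qquad \dot s=-k_\omega(s+f^\top g)+\Phi_2 . \tag{17}$$
Since $h_i-h_\ell=\phi\int_0^1h^\perp(\theta_\ell+x\phi)\,dx$, the remainders satisfy
$$|\Phi_1|+|\Phi_2|\le K\big(|u_\ell-u_0|+|\theta_\ell-\theta_0|+|\theta_i-\theta_0|\big)\big(|g|+|\phi|\big). \tag{18}$$

For the analysis only, define $\chi_1(t),\chi_2(t)\in\mathbb R^2$ by
$$\dot\chi_1=-\chi_1+\chi_2,\qquad \dot\chi_2=-k_\omega(\chi_2-f),\qquad \chi_1(0)=\chi_2(0)=0. \tag{19}$$
Then $|\chi_1|,|\chi_2|\le\bar u$. Let $Q:=h_0h_0^\top+f\chi_1^\top$. Under (6), Lemma 1 in the Appendix provides $\bar k_\omega\ge2$, $L>0$, and $q\in(0,1]$, depending only on the data, such that for $k_\omega\ge\bar k_\omega$,
$$\nu^\top\bar Q(t)\nu\ge q|\nu|^2\quad\forall\,\nu\in\mathbb R^2,\ t\ge0,\qquad \bar Q(t):=\frac1L\int_t^{t+L}Q . \tag{20}$$

The next statement requires no positive lower bound on the gain. This matters because the gain of a vessel far from the root may be arbitrarily small for a long time.

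**Proposition 2 (Variable gain).** *Let (2) and (6) hold, and let $k_\omega\ge\bar k_\omega$. There are $\eta,\gamma,K>0$, depending only on the data and $k_\omega$, with the following property. Let $X$ solve (17) with $g=\kappa\Delta$, where $\kappa$ is locally absolutely continuous. Assume that*
$$0<\kappa\le\eta,\qquad |\dot\kappa|\le\eta\kappa+\beta,\qquad |\Phi_1|+|\Phi_2|\le\eta(|g|+|\phi|)+\beta\|X\|+b \tag{21}$$
*for an integrable function $\beta\ge0$ and a constant $b\ge0$. Then there is a locally absolutely continuous function $V(t)$ such that*
$$\|X\|\le V\le K\|X\|,\qquad \dot V\le(-\gamma\kappa+K\beta)V+Kb . \tag{22}$$

*Proof.* The constants $K$ below do not depend on $\eta\in(0,1]$. Let
$$\Upsilon(t):=\frac1L\int_t^{t+L}(t+L-t')\,Q(t')\,dt' .$$
This matrix is bounded, and $\dot\Upsilon=\bar Q-Q$. Define
$$\hat\Delta:=\Delta-\Upsilon g,\qquad \hat\phi:=\phi+\chi_1^\top g,\qquad \hat s:=s+\chi_2^\top g .$$
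From (17) and (19),
$$\begin{aligned}
\dot{\hat\Delta}&=-\bar Qg+f\hat\phi+\Phi_1-\Upsilon\dot g,\\
\dot{\hat\phi}&=-\hat\phi+\hat s+\chi_1^\top\dot g,\\
\dot{\hat s}&=-k_\omega\hat s+\Phi_2+\chi_2^\top\dot g .
\end{aligned}$$
Set
$$V:=2\big[|\hat\Delta|+(\bar u+1)|\hat\phi|+(\bar u+2)|\hat s|\big],\qquad Z:=\kappa|\hat\Delta|+|\hat\phi|+|\hat s| .$$
For small $\eta$, we have $\|(\hat\Delta,\hat\phi,\hat s)-X\|\le K\eta|\Delta|\le|\Delta|/2$. This gives the first part of (22), as well as $|g|+|\phi|\le KZ$.

Next, substitute $g=\kappa\hat\Delta+\kappa\Upsilon g$ in the term $\bar Qg$. Using (20) and $|f|\le\bar u$, we obtain
$$\dot V\le-2qZ+K\big(\kappa|g|+|\Phi_1|+|\Phi_2|+|\dot g|\big).$$
By (17) and (21),
$$|\dot g|\le|\dot\kappa||\Delta|+\kappa|\dot\Delta|\le\eta|g|+\beta\|X\|+\eta\big(|g|+\bar u|\phi|+|\Phi_1|\big).$$
Hence $\dot V\le-2qZ+K(\eta Z+\beta\|X\|+b)$. Choose $\eta$ so that also $K\eta\le q$. Since $Z\ge\kappa V/(2\bar u+4)$, (22) holds with $\gamma=q/(2\bar u+4)$. ∎

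### B. Formation Tracking Control

Equations (14) are linear and identical for all pairs. So $\bar Y_i:=\sum_{j\in\mathcal P_i}Y_j$ obeys (14) with input $\bar\rho_i:=\sum_{j\in\mathcal P_i}\rho_j$. This sum is also the error $Y$ of the pair $(i,0)$. By (13) and (15),
$$\begin{aligned}
\|\bar Y_i(t)\|&\le2r_ie^{-(t-t_\circ)}+k_\omega\sup_{[t_\circ,t]}|\bar\rho_i|,\\
|\alpha_i-\alpha_0|&\le(1+k_\omega)\|\bar Y_i\|+k_\omega|\bar\rho_i| .
\end{aligned} \tag{23}$$
The laws below are locally Lipschitz in the state and keep $u_i$ and $\bar\rho_i$ bounded. By (9), (10), and (23), their solutions are unique and forward complete.

*1) A test for scalability.* We avoid an induction over the vessels by verifying three conditions. Suppose that there is $a\in(0,1)$ and, for each $r$, a constant $c$, such that in every fleet all solutions with $\max_ir_i\le r$ are forward complete and satisfy the following.

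**(C1)** $|u_i|+|\omega_i|+|\alpha_i|\le c$ and $|u_i-u_\ell|\le c|\Delta_i|$.

**(C2)** There are nonincreasing functions $U_i(t)$ with $\|X_i\|\le U_i\le c\|X_i\|$.

**(C3)** With $W_i:=\sum_{j\in\mathcal P_i}U_j$ and $W_0:=0$, for all $t\ge t_\circ+c$,
$$W_{\ell(i)}(t)\le a\quad\Longrightarrow\quad U_i(t+T)\le U_i(t)-a\min\{U_i(t),1\}.$$

Thus no vessel may lose ground, but a vessel has to make progress only once those ahead of it have nearly settled.

**Proposition 3 (Scalability test).** *Under (C1)–(C3), the law is scalable with $\lambda=\min\{a/T,\,a_0/2\}$.*

*Proof.* By (10), $\frac{d}{dt}|\zeta_i|\le-a_0|\zeta_i|+|u_i|$. So (C1), (7), and (8) give (4b). Proposition 1 then applies to all pairs with one constant $c_0$.

Let $t\ge t_\circ+c$ and suppose that $W_i(t)>a$. Let $k$ be the first vessel on the path from the root to $i$ with $W_k(t)>a$. Then (C3) applies to every $j\in\mathcal P_k$, and the other terms of $W_i$ do not increase. Since
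$$\sum_{j\in\mathcal P_k}\min\{U_j(t),1\}\ge\min\{W_k(t),1\}\ge a,$$
we get $W_i(t+T)\le W_i(t)-a^2$. Consequently, $W_i(t_1)\le a$ at some time $t_1$ with
$$t_\circ+c\le t_1\le t_\circ+c+TW_i(t_\circ)/a^2 .$$

For $t\ge t_1$, both $W_\ell(t)$ and $U_i(t)$ are at most $a$. Then (C3) gives $U_i(t+T)\le e^{-a}U_i(t)$. With (C2), this yields
$$\|X_i(t)\|\le c\|X_i(t_\circ)\|E(t),\qquad E(t):=e^{-\lambda[t-t_1]_+}.$$
By (11) and (C1), $|\dot\Delta_i|\le c\|X_i\|$. Also, $E(t')\le e^{\lambda(t-t')}E(t)$ for $t'\le t$, and $\lambda\le a_0/2$. Hence (12) gives $|\xi_i(t)|\le c|\xi_i(t_\circ)|E(t)$.

Finally, $W_i(t_\circ)\le cS_i$ by (C2) and (12a). Thus $t_1\le t_\circ+c+cS_i$, and (4a) follows after enlarging $c$. ∎

*2) Turning references.* Let $\operatorname{sat}$ be the projection onto $[-u_M,u_M]$. Consider
$$u_i=\operatorname{sat}\big(u_\ell-k_xh_i^\top\Delta_i\big),\qquad \rho_i=0 . \tag{24}$$
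The saturation acts on the sum of the feedforward and the feedback. A vessel whose leader has used up the available authority can therefore still copy that leader.

**Proposition 4 (Formation tracking, turning references).** *Let the reference satisfy (2) and (5). For all $k_x>0$, $k_\omega\ge2$, and $u_M>\bar u$, the law (8), (13), (24) is scalable. In particular, the origin $\xi=0$ is UGAS for every tree.*

*Proof.* Since $|u_\ell|\le u_M$, we may write $u_i-u_\ell=-\kappa\psi$, where $\psi:=h_i^\top\Delta_i$ and $\kappa(t)\in[0,k_x]$. We set $\kappa=k_x$ when $\psi=0$. Together with (23), this gives (C1).

Let $U_i:=|\Delta_i|+(u_M+1)\|Y_i\|$. By (11) and (15),
$$\dot U_i\le-\kappa\psi^2/|\Delta_i|-\|Y_i\|, \tag{25}$$
where the quotient is zero if $\Delta_i=0$. This proves (C2).

For (C3), let $\delta:=(u_M-\bar u)/2$. Suppose that $W_\ell(t)\le\delta/k_x$ and $U:=U_i(t)>0$; the case $U=0$ is trivial. On $I:=[t,t+T]$ we have $|u_\ell-u_0|\le k_xW_\ell\le\delta$, so $|u_\ell|\le u_M-\delta$. Since $|\psi|\le U$ on $I$, it follows that
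$$\kappa\ge\kappa_*:=\min\{k_x,\delta/U\}\quad\text{on } I.$$
Let $\Gamma:=U-U_i(t+T)$ and $\Lambda:=\sqrt{U\Gamma/\kappa_*}$. By (25), $\int_I\kappa\psi^2\le U\Gamma$ and $\int_I\|Y_i\|\le\Gamma$. Also, $\Gamma\le U$, and $\|Y_i\|$ is nonincreasing. Therefore
$$\Gamma\le\sqrt{k_x}\,\Lambda,\qquad \|\psi\|_{L^2(I)}\le\Lambda,\qquad \|Y_i(t+T)\|\le\Gamma/T,$$
$$\int_I|\dot\Delta_i|\le k_x\sqrt T\,\Lambda+u_M\Gamma\le K\Lambda .$$

Let $q_0$ be given by Lemma 1(a). If $t\ge t_\circ+c$ with $c$ large enough, (23) gives $\sqrt T\,|\theta_i-\theta_0|\le\sqrt{q_0}/2$ on $I$. Then
$$\tfrac12\sqrt{q_0}\,|\Delta_i(t+T)|\le\big\|h_i(\cdot)^\top\Delta_i(t+T)\big\|_{L^2(I)}\le\|\psi\|_{L^2(I)}+\sqrt T\int_I|\dot\Delta_i|\le K\Lambda .$$
Collecting these bounds, we find $U=\Gamma+U_i(t+T)\le K\Lambda$. That is,
$$\Gamma\ge\kappa_*U/K^2=\min\{k_xU,\delta\}/K^2 .$$
So (C3) holds with some $a$ independent of $r$, and Proposition 3 applies. ∎

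*Remark 2.* The hypotheses of [11, Prop. 4] on the reference imply those of Proposition 4. The signals used are also the same: the relative pose, both velocities, and the leader's accelerations. Indeed, $\alpha_\ell=\dot\omega_\ell$ and $u_\ell=v_{x\ell}+(m_{11}\dot v_{x\ell}-m_{22}v_{y\ell}\omega_\ell)/d_{22}$.

*3) General references.* On a straight course, lateral errors must be removed by steering, and the heading offsets add up along the tree. To limit their sum, each vessel sends its followers one scalar $\sigma_i$ and applies (16) with
$$\sigma_0:=0,\qquad \sigma_i:=\sigma_\ell+\|X_i\|,\qquad \kappa_i:=\frac{\varepsilon}{(1+\sigma_\ell)(1+\sigma_i)} . \tag{26}$$
Our main result is the following.

**Proposition 5 (Formation tracking).** *Let the reference satisfy (2) and (6), and let $k_\omega\ge\bar k_\omega$. There is $\bar\varepsilon\in(0,1]$, depending only on the data and $k_\omega$, such that the law (8), (13), (16), (26) is scalable for every $\varepsilon\in(0,\bar\varepsilon]$. In particular, the origin $\xi=0$ is UGAS for every tree. Moreover, with $\lambda_0:=\min\{1,a_0/2\}$, every solution satisfies*
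$$|v_i(t)-v_0(t)|+|\tau_i(t)-\tau_0(t)|\le K\varepsilon+K(r_i+r_i^2)\,e^{-\lambda_0(t-t_\circ)} . \tag{27}$$

*Proof.* We show that:

1. the corrections along any path total at most $\varepsilon$;
2. every pair satisfies (21), with a bound on $\int\beta$ that is uniform over the fleet;
3. conditions (C2) and (C3) hold.

**Item 1)** By (26),
$$|g_j|\le\kappa_j\|X_j\|=\frac{\varepsilon}{1+\sigma_{\ell(j)}}-\frac{\varepsilon}{1+\sigma_j}.$$
The right-hand sides telescope along a path. Using (16) and $\varepsilon\le1$, we obtain in turn
$$\sum_{j\in\mathcal P_i}|g_j|\le\varepsilon,\qquad |u_i-u_0|\le\varepsilon,\qquad \sum_{j\in\mathcal P_i}|\rho_j|\le(\bar u+1)\varepsilon . \tag{28}$$
Let $K_1:=k_\omega(\bar u+1)$. By (23),
$$\|\bar Y_i(t)\|\le2r_ie^{-(t-t_\circ)}+K_1\varepsilon, \tag{29}$$
and (C1) follows.

Now apply (12b) to the pair $(i,0)$, for which $|\dot z_i-\dot z_0|\le\varepsilon+\bar u\|\bar Y_i\|$. This gives $|v_i-v_0|\le K(\varepsilon+r_ie^{-\lambda_0(t-t_\circ)})$. Then (27) follows from (8), (23), (28), and (29). The term $r_i^2$ comes from the product $v_xv_y$ in (8).

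**Item 2)** By (18), (28), and (29),
$$|\Phi_1|+|\Phi_2|\le K\varepsilon\big(|g_i|+|\phi_i|\big)+Kre^{-(t-t_\circ)}\|X_i\| .$$
It remains to bound $\dot\kappa_i$, which involves all the vessels ahead of $i$. For $j\in\{\ell,i\}$, let
$$H_j:=\sum_{k\in\mathcal P_j}\|Y_k\|,\qquad F_j:=[H_j-K_1\varepsilon]_+\le\sigma_j .$$
By (15) and (28), $\dot H_j\le-H_j+K_1\varepsilon$. Hence $\dot F_j\le-F_j$, and
$$\int_{t_\circ}^\infty\frac{F_j}{(1+F_j)^2}\,dt\le\int_{t_\circ}^\infty\frac{-\dot F_j}{(1+F_j)^2}\,dt\le1, \tag{30}$$
however large $F_j(t_\circ)$ may be.

Equations (11), (14), and (16) give $\|\dot X_k\|\le K(|g_k|+\|Y_k\|)$. Summing over $\mathcal P_j$ yields $|\dot\sigma_j|\le K(\varepsilon+F_j)$. Since $\kappa_i\le1/(1+\sigma_j)$ for both values of $j$,
$$|\dot\kappa_i|\le\kappa_i\sum_{j\in\{\ell,i\}}\frac{|\dot\sigma_j|}{1+\sigma_j}\le K\varepsilon\kappa_i+K\sum_{j\in\{\ell,i\}}\frac{F_j}{(1+F_j)^2}.$$
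Choose $\bar\varepsilon\le\eta$ with $K\bar\varepsilon\le\eta$. Then (21) holds with $b=0$ and
$$\beta_i:=Kre^{-(t-t_\circ)}+K\sum_{j\in\{\ell,i\}}\frac{F_j}{(1+F_j)^2}.$$
By (30), $\int_{t_\circ}^\infty\beta_i\le K(1+r)$.

**Item 3)** Let $V_i$ and $K$ be as in (22), and set
$$U_i(t):=V_i(t)\exp\Big(K\int_t^\infty\beta_i\Big).$$
Then $\|X_i\|\le U_i\le c\|X_i\|$ and $\dot U_i\le-\gamma\kappa_iU_i$, which proves (C2).

Suppose that $W_\ell(t)\le1$, and let $U:=U_i(t)$. On $[t,t+T]$ we have $\sigma_\ell\le1$ and $\sigma_i\le1+U$, so $\kappa_i\ge\varepsilon/(4+2U)$. Put $x_0:=\gamma\varepsilon T/2$. Using $1-e^{-x}\ge x/(1+x)$, we get
$$U-U_i(t+T)\ge U\big(1-e^{-x_0/(2+U)}\big)\ge\frac{x_0U}{2+x_0+U}\ge\frac{x_0}{3+x_0}\min\{U,1\}.$$
Thus (C3) holds with $a=x_0/(3+x_0)$, which does not depend on $r$. Proposition 3 completes the proof. ∎

*Remark 3.* By (27), after a transient that depends only on its own initial heading and velocity, each vessel applies the reference force up to an error of order $\varepsilon$. No derivative of $\tau_0$ is used or assumed to exist.

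Condition (6) cannot be weakened.

**Proposition 6 (Necessity of excitation).** *Let the reference satisfy (2). If any control law achieves (4a) for $n=1$, then (6) holds for some $\mu,T>0$. Hence a scalable law exists if and only if (6) holds.*

*Proof.* For $|\xi_1(t_\circ)|\le1$, (4a) gives $|\xi_1(t)|\le c_1|\xi_1(t_\circ)|e^{-\lambda(t-t_\circ)}$ with $c_1$ independent of $t_\circ$. Let $\tilde p:=p_1-p_0-o_1$ and
$$y:=h_0^{\perp\top}\tilde p+\frac{m_{22}}{d_{22}}(v_{y1}-v_{y0}).$$
By (1a) and (1c), whatever the input,
$$\dot y=-\omega_0h_0^\top\tilde p+v_{x1}\sin\phi_1+v_{y1}(\cos\phi_1-1)-\frac{m_{11}}{d_{22}}(v_{x1}\omega_1-v_{x0}\omega_0).$$
So there is $K_2$, depending only on the hull and $B$, such that
$$|y|\le K_2|\xi_1|,\qquad |\dot y|\le K_2\big(|v_{x0}|+|\omega_0|\big)|\xi_1|+K_2|\xi_1|^2 .$$
Choose $T>0$ with $K_2c_1e^{-\lambda T}\le1/2$. Start at any $t_\circ$ with $\tilde p=\delta h_0^\perp$, where $0<\delta\le1$, and with all other errors zero. Then $y(t_\circ)=\delta$ and $|y(t_\circ+T)|\le\delta/2$. Therefore
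$$\frac\delta2\le K_2c_1\delta\int_{t_\circ}^{t_\circ+T}\big(|v_{x0}|+|\omega_0|\big)+K_2c_1^2\delta^2T .$$
Divide by $\delta$ and let $\delta\to0$. The Cauchy–Schwarz inequality then gives (6). The converse is Proposition 5. ∎

### C. Robustness to Disturbances

Let a measurable disturbance $w_i(t)\in\mathbb R^3$ be added to the right-hand sides of (1b)–(1d) for vessel $i$, and set $w_0:=0$. The total stability that follows from UGAS comes with a margin that may shrink as $n$ grows. The following implementation has a margin independent of $n$.

Each vessel $i$ runs an undisturbed copy $i'$ of (1), initialized at its own state at $t_\circ$. The copies follow one another, and the reference $0':=0$, under the law of Proposition 5. Vessel $i$ follows its own copy under the same law, with zero offset and with $\sigma_\ell$ replaced by $0$.

No absolute position is needed. The displacement $p_{i'}-p_i$ is obtained on board by integrating velocities. It is sent to the followers, together with the heading, velocity, input, and scalar $\sigma$ of the copy.

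**Proposition 7 (Disturbances).** *Let (2) and (6) hold, and let $k_\omega\ge\bar k_\omega$. There is $\varepsilon^*>0$, depending only on the data and $k_\omega$, with the following property. For each $\varepsilon\in(0,\varepsilon^*]$ there are $w^*,\lambda>0$, and for each $r$ there is $c$, all independent of $n$ and of the tree, such that if $\max_jr_j\le r$ and $\max_j|w_j|_\infty\le w^*$, then the implementation above satisfies (4b) and*
$$|\xi_i(t)|\le c\,|\xi_i(t_\circ)|\,e^{-\lambda[t-t_\circ-cS_i]_+}+c\big(|w_i|_\infty+|w_{\ell(i)}|_\infty\big).$$

*Proof.* Take $\varepsilon^*\le\bar\varepsilon$. The copies then satisfy (4), (28), and (29).

Consider the pair $(i,i')$, for which $X(t_\circ)=0$ and $\kappa=\varepsilon/(1+\|X\|)$. Let $\bar w:=|w_i|_\infty$, and require $w^*\le\varepsilon$. The disturbance adds terms bounded by $K\bar w$ to $\dot z_i$ and $\ddot\theta_i$ in (9), and hence to $\Phi_1$ and $\Phi_2$.

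Since $|g|\le\varepsilon$, (15) with this additional term gives $\|Y\|\le K\varepsilon$. It follows that $\|\dot X\|\le K\varepsilon$, so the solution is forward complete and $|\dot\kappa|\le K\varepsilon\kappa$. By (18), (28), and (29), for $\varepsilon^*$ small enough, (21) holds with $\beta=Kre^{-(t-t_\circ)}$ and $b=K\bar w$. As $\kappa\ge\varepsilon/(1+V)$, Proposition 2 gives
$$\dot V\le-\gamma\varepsilon\frac{V}{1+V}+K_3\beta V+K_3\bar w,\qquad V(t_\circ)=0,$$
where $K_3$ depends only on the data and $k_\omega$.

Let $V_*:=2K_3\bar w/(\gamma\varepsilon)$, and require $w^*\le\gamma\varepsilon/(2K_3)$, so that $V_*\le1$. Whenever $V\ge V_*$, we have $\dot V\le K_3\beta V$. Hence
$$\|X\|\le V\le V_*\exp\Big(K_3\int_{t_\circ}^\infty\beta\Big)\le c\bar w .$$
Then also $|\dot\Delta|\le c\bar w$. By Proposition 1, the states of vessel $i$ and its copy differ by at most $c\bar w$. The triangle inequality in (3) gives the stated estimate. The bound (4b) follows from that for the copies and from (8), (13), and (16). ∎

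## III. A Worst-Case Example

In place of simulations, we examine a configuration that can be analyzed for every $n$. Take a chain, $\ell(i)=i-1$, and fix $\delta>0$. At time $t_\circ$, let all vessels have the heading and velocity of the reference, with
$$p_i-p_{i-1}-o_i=\delta\,h_0,\qquad i=1,\dots,n. \tag{31}$$
Then $r_i=0$, $|\xi_i(t_\circ)|=\delta$, and $S_i=i\delta$.

**Proposition 8 (Waiting time).** *Let (2) hold, and let the chain start from (31) under any inputs with $|\tau_i|\le\bar\tau$. There is $\bar v$, depending only on the hull, $B$, and $\bar\tau$, such that*
$$\max_i|\xi_i(t)|\le\delta/2\quad\Longrightarrow\quad t-t_\circ\ge\frac{S_n}{2(\bar v+B)} .$$
*Consequently, no law satisfies (4b) together with (4a) when $cS_i$ is replaced by a nondecreasing function $\vartheta(S_i)$ with $\vartheta(S)/S\to0$ as $S\to\infty$.*

*Proof.* The kinetic energy $\frac12(m_{11}v_x^2+m_{22}v_y^2+m_{33}\omega^2)$ has derivative
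$$-d_{11}v_x^2-d_{22}v_y^2-d_{33}\omega^2+\tau_xv_x+\tau_\omega\omega .$$
This is negative for large $|v|$, which gives a bound $|v_i|\le\bar v$.

The vector $p_n-p_0-\sum_io_i$ has length $n\delta$ at $t_\circ$ and at most $n\delta/2$ at $t$. Its speed is at most $\bar v+B$, and the first claim follows.

A law as in the second claim would halve all errors within the time $\vartheta(n\delta)+\lambda^{-1}\ln(2c)$. This contradicts the first claim for large $n$. ∎

Under their respective hypotheses, the laws of Propositions 4 and 5 match this order. They keep every error below $c\delta$ and halve all errors within the time $cn\delta+\lambda^{-1}\ln(2c)$. Under the law of Proposition 5, moreover, $|\tau_i-\tau_0|\le K\varepsilon$ for all vessels and all times.

For comparison, the surge law of [11] with common gains is
$$\tau_{xi}=m_{11}\dot v_{xi}^*-m_{22}v_{yi}\omega_i^*+d_{11}v_{xi}^*-k_{dx}(v_{xi}-v_{xi}^*),\qquad v_{xi}^*=v_{x(i-1)}-k_xe_{xi},$$
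where $e_{xi}=h_i^\top(p_i-p_{i-1}-o_i)$. At the state (31), we have $e_{xi}=\delta$, $\dot e_{xi}=0$, and $\omega_i^*=\omega_0$. By (1b), $\tau_{xi}=\tau_{x(i-1)}-(d_{11}+k_{dx})k_x\delta$, so
$$\tau_{xn}(t_\circ)=\tau_{x0}(t_\circ)-n\,(d_{11}+k_{dx})\,k_x\,\delta .$$
That law therefore violates (4b), however small $\delta$ is.

## IV. Conclusion

For identical underactuated vessels on a fixed directed tree, we obtained bounds on overshoot, decay rate, and forces that do not depend on the fleet size or the initial positions, given a bound on the initial heading and velocity deviations. Joint persistency of excitation of the reference surge velocity and yaw rate is necessary and sufficient for this property, and the waiting time has the optimal worst-case order.

The thresholds $\bar k_\omega$ and $\bar\varepsilon$ rest on a compactness argument and are not explicit. We do not claim that the waiting time is optimal for each initial condition. It remains open whether the scalar $\sigma_i$ can be dispensed with on straight courses, and which bounds survive measurement noise, delays, and changes of topology.

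## Appendix: A Lemma on Persistency of Excitation

**Lemma 1.** *Let (2) hold and $|u_0|\le\bar u$. The constants below depend only on the data.*

*(a) Under (5), there is $q_0>0$ such that $\int_t^{t+T}(\nu^\top h_0)^2\ge q_0$ for all $t\ge0$ and all unit vectors $\nu$.*

*(b) Under (6), there are $\bar k_\omega\ge2$, $L>0$, and $q\in(0,1]$ such that (20) holds for all $k_\omega\ge\bar k_\omega$.*

*Proof.* We start with a compactness observation. Take a sequence of references with the given data, unit vectors $\nu$, and windows of a fixed length $L_0$, along which the integral of $(\nu^\top h_0)^2$ tends to zero. Shift each window to $[0,L_0]$ and reduce $\theta_0(0)$ modulo $2\pi$.

By (1) and (2), the functions $(\theta_0,v_0)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly to some $(\theta_*,v_*)$ with $\dot\theta_*=\omega_*$, and $\nu\to\nu_*$. In the limit, $\nu_*^\top h(\theta_*)\equiv0$. By continuity $\theta_*$ is constant, so
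$$\omega_*\equiv0,\qquad \nu_*^\top h^\perp(\theta_*)\equiv\pm1 . \tag{32}$$

(a) If the claim failed, (32) with $L_0=T$ would contradict (5).

(b) Fix $L_0\ge T$ such that $TB^2e^{-2d_{22}(L_0-T)/m_{11}}<\mu$. For a unit vector $\nu$, let $x_1:=\nu^\top\chi_1$ and $x_2:=\nu^\top\chi_2$. Then $|x_1|,|x_2|\le\bar u$ and $|\dot x_1|\le2\bar u$. By (19),
$$\nu^\top f=x_1+\dot x_1+\dot x_2/k_\omega . \tag{33}$$

We claim that there are $q_1>0$ and $k_1\ge2$ such that
$$\int_t^{t+L_0}\big[(\nu^\top h_0)^2+x_1^2\big]\ge q_1 \tag{34}$$
for all $k_\omega\ge k_1$, all $t$, all $\nu$, and all references with the given data.

Otherwise, there is a sequence as above along which, in addition, $k_\omega\to\infty$ and $x_1\to0$ in $L^2$. Since the functions $x_1$ are uniformly Lipschitz, they tend to zero uniformly. By (33), $\int_0^t\nu^\top f\to0$ for each $t\in[0,L_0]$. As $\nu^\top f=u_0\,\nu^\top h_0^\perp$, (32) implies $\int_0^tu_0\to0$.

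Now (1b) and (8) give
$$m_{11}\dot v_{x0}=m_{22}v_{y0}\omega_0+d_{22}(u_0-v_{x0}).$$
Passing to the limit in the integrated equation yields $m_{11}\dot v_{x*}=-d_{22}v_{x*}$. Hence $|v_{x*}(t)|\le Be^{-d_{22}t/m_{11}}$. By the choice of $L_0$,
$$\int_{L_0-T}^{L_0}(v_{x*}^2+\omega_*^2)<\mu .$$
This contradicts (6) and proves (34).

Finally, $\nu^\top Q\nu=(\nu^\top h_0)^2+(\nu^\top f)x_1$, and (33) gives
$$(\nu^\top f)\,x_1=x_1^2-\frac{\dot x_1x_2}{k_\omega}+\frac{d}{dt}\Big(\frac{x_1^2}{2}+\frac{x_1x_2}{k_\omega}\Big).$$
Integrating over $N$ consecutive windows and using (34), we obtain
$$\int_t^{t+NL_0}\nu^\top Q\nu\ \ge\ Nq_1-\frac{2\bar u^2NL_0}{k_\omega}-2\bar u^2 .$$
Take an integer $N\ge8\bar u^2/q_1$ and $\bar k_\omega:=\max\{k_1,\,4\bar u^2L_0/q_1\}$. For $k_\omega\ge\bar k_\omega$, the right-hand side is at least $Nq_1/4$. Thus (20) holds with $L=NL_0$ and $q=\min\{1,q_1/(4L_0)\}$. ∎
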